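# The limits of selfadhesivity in conditional independence inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfadhesion turns a necessary condition for Gaussian conditional independence into a stronger one, and it can be iterated. We prove that this process does not converge to Gaussianity, even when it starts from structural semigraphoids, orientable gaussoids and any finite list of valid axioms together. The counterexamples are simplices in hyperbolic space. We also answer three questions of Boege. Iterated selfadhesion of semigraphoids never stabilizes and has an undecidable limit. Selfadhesive semigraphoids have no finite axiomatization. A selfadhesive structural semigraphoid need not be induced by a selfadhesive polymatroid.

## 1. Introduction

Representable matroids have infinitely many forbidden minors, yet a handful of incidence axioms characterize projective spaces over fields. The difference is that a geometer may construct auxiliary points. Gaussian conditional independence (CI) structures also have no finite axiomatization [Šim06, Sul09], and they also admit an auxiliary construction. Building on Matúš's adhesive extensions [Mat07], Boege [Boe22] showed that a Gaussian CI structure can be glued to a copy of itself along any subset. This defines an operator $\mathfrak p\mapsto\mathfrak p^{\mathsf{sa}}$ which strengthens necessary conditions for Gaussianity. Applying it once to structural orientable gaussoids, he obtained new axioms on five variables. The operator is studied further in [BBS24].

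This article asks what the operator achieves when it is iterated without bound. The theorems of Šimeček and Sullivant do not rule out that finitely many axioms, together with gluing, characterize Gaussian CI. Our main result, Theorem 3.1, does rule it out, even if the two global tests of [Boe22], structurality and orientability, are imposed at every stage. The proof uses one irreducible family of symmetric matrices with three features:

- It has no positive definite member.
- It contains Gram matrices of hyperbolic simplices, whose gluings pass both global tests.
- It contains nearly diagonal indefinite matrices, which show that all small minors of these gluings are Gaussian.

We then settle the three questions posed in [Boe22]. Every selfadhesive class of semigraphoids containing the linear ones is undecidable (Theorem 4.1), so iterated selfadhesion of semigraphoids never stabilizes. Already the first step has infinitely many forbidden minors (Theorem 5.1). Finally, selfadhesivity of structural semigraphoids is strictly weaker than that of polymatroids (Theorem 6.1). No proof relies on machine computation.

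## 2. Preliminaries

**CI structures.** Ground sets are finite and juxtaposition denotes union. Let $\mathcal A_N$ be the set of statements $(i,j|K)=(j,i|K)$ with distinct $i,j\in N$ and $K\subseteq N\setminus ij$. The *support* of such a statement is $ijK$. A *CI structure* is a subset $\mathcal L\subseteq\mathcal A_N$. For pairwise disjoint $A,B,K$, we say that $(A,B|K)$ holds if $(i,j|K')\in\mathcal L$ whenever $i\in A$, $j\in B$ and $K\subseteq K'\subseteq ABK\setminus ij$. *Semigraphoids* are the structures obeying the chain rule
$$(A,BC|K)\iff (A,B|K)\wedge(A,C|BK) \tag{1}$$
for pairwise disjoint sets; see [Stu05, Lemma 2.2].

For disjoint $S,K\subseteq N$, the *minor on $S$ given $K$* is $\{(i,j|K')\in\mathcal A_S:(i,j|KK')\in\mathcal L\}$. The minors on $N\setminus x$ given $\emptyset$ and given $x$ are written $\mathcal L\setminus x$ and $\mathcal L/x$.

**Polymatroids.** Put $\Delta(i,j|K)\cdot h=h(iK)+h(jK)-h(ijK)-h(K)$. A *polymatroid* is a monotone function $h:2^N\to\mathbb R$ with $h(\emptyset)=0$ on which all these functionals are non-negative. It *induces* the CI structure of those which vanish.

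A polymatroid is *linear* if it is the entropy function, in bits, of linear images of a uniformly distributed vector over $\mathbb F_2$. An example is the *parity* on a set $U$ with $|U|\ge2$. Here the variables in $U$ are uniform bits with even sum and all others are constant. It violates $(i,j|K)$ exactly when $ij\subseteq U\subseteq ijK$.

**Properties.** A *property* is an isomorphism-invariant class of CI structures. We write $\le$ for inclusion, $\wedge$ for intersection, and $\mathfrak p(n)$ for the members of $\mathfrak p$ on $\{1,\dots,n\}$. We use the following properties.

| Symbol | Members |
|---|---|
| $\mathfrak{sg}$ | semigraphoids |
| $\mathfrak{sg}_*$ | structural semigraphoids, i.e., those induced by polymatroids |
| $\mathfrak{pr}$ | CI structures of random vectors with finitely many states |
| $\mathfrak{lin}$ | CI structures induced by linear polymatroids |
| $\mathfrak g^+$ | Gaussian CI structures, i.e., those of positive definite matrices |
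| $\mathfrak g_k$ | structures whose minors on at most $k$ elements are all Gaussian |
| $\mathfrak o$ | orientable gaussoids |

An orientable gaussoid is the zero set of a map $\mathcal A_N\to\{0,+,-\}$ satisfying the oriented gaussoid axioms of [BDKS19, Section 5]. We need only two facts about these axioms. They impose the same conditions separately on each minor on three elements, and they hold for the signs of the partial correlations of a positive definite matrix.

As in [Boe22], a property is *finitely axiomatized* if it is defined by finitely many forbidden minors. This covers every finite list of boolean inference rules on elementary statements, with or without an arbitrary common conditioning set. If such a property $\mathfrak p$ contains $\mathfrak g^+$, then none of its forbidden minors is Gaussian. Hence $\mathfrak g_k\le\mathfrak p$ for some $k$.

**Selfadhesion.** For $L\subseteq N$, let $\pi:N\to M$ be a bijection fixing $L$ pointwise, with $N\cap M=L$. A structure $\mathcal L$ on $N$ belongs to $\mathfrak p^{\mathsf{sa}}$ if for every $L$ it has a *witness* in $\mathfrak p$. This is a structure on $NM$ which restricts to $\mathcal L$ and $\pi\mathcal L$ and satisfies $(N\setminus L,M\setminus L|L)$.

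The operator is monotone and $\mathfrak p^{\mathsf{sa}}\le\mathfrak p$. Its fixed points are called *selfadhesive*. We write $\mathfrak p^{r\cdot\mathsf{sa}}$ for the $r$-th iterate and $\mathfrak p^{\omega\cdot\mathsf{sa}}$ for the intersection of all iterates.

A polymatroid $h$ is *selfadhesive at $L$* if $h$ and $\pi h$ have a common polymatroid extension $\bar h$ with $\bar h(NM)=2h(N)-h(L)$. It is *selfadhesive* if this holds at every $L$. The polymatroids which are selfadhesive at $L$ form a convex cone.

Taking conditionally independent copies shows that entropy functions and the property $\mathfrak{pr}$ are selfadhesive [Mat07]. For linear variables the resulting distribution is uniform on a fibre product of vector spaces, so $\mathfrak{lin}$ is selfadhesive too.

**Lemma 2.1.** *The property $\mathfrak p^{\omega\cdot\mathsf{sa}}$ is the largest selfadhesive property contained in $\mathfrak p$.*

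*Proof.* By monotonicity it contains every selfadhesive $\mathfrak q\le\mathfrak p$. Given $n$, choose $r$ such that $\mathfrak p^{r\cdot\mathsf{sa}}$ and $\mathfrak p^{\omega\cdot\mathsf{sa}}$ agree on ground sets of size at most $2n$. Then
$$(\mathfrak p^{\omega\cdot\mathsf{sa}})^{\mathsf{sa}}(n)=\mathfrak p^{(r+1)\cdot\mathsf{sa}}(n)=\mathfrak p^{\omega\cdot\mathsf{sa}}(n).\qquad\square$$

## 3. Incompleteness for Gaussians

**Theorem 3.1.** *For all $k\ge0$ and $n\ge k+8$ there is a non-Gaussian CI structure on $n$ elements in $(\mathfrak g_k\wedge\mathfrak{sg}_*\wedge\mathfrak o)^{\omega\cdot\mathsf{sa}}$. Consequently, for every finitely axiomatized $\mathfrak p\ge\mathfrak g^+$,*
$$(\mathfrak p\wedge\mathfrak{sg}_*\wedge\mathfrak o)^{\omega\cdot\mathsf{sa}}\ne\mathfrak g^+.$$

Matrices in this section are real and symmetric. We write $\Sigma_K$ for a principal submatrix and $\Sigma^K$ for its Schur complement, which has entries
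$$\Sigma_{ij|K}=\Sigma_{ij}-\Sigma_{i,K}\Sigma_K^{-1}\Sigma_{K,j}.$$
If no principal minor vanishes, then $\Sigma$ is *principally regular*, and we set $[\![\Sigma]\!]=\{(i,j|K):\Sigma_{ij|K}=0\}$. The minor of this structure on $S$ given $K$ is $[\![(\Sigma^K)_S]\!]$. *Rescaling*, that is, congruence by an invertible diagonal matrix, preserves $[\![\Sigma]\!]$.

The gluing formula of [Boe22] makes sense whenever $X=\Sigma_L$ is invertible. It defines the *doubling*
$$\Sigma=\begin{pmatrix}X&A\\A^{\mathsf T}&Y\end{pmatrix}\ \longmapsto\ D_L\Sigma=\begin{pmatrix}X&A&A\\A^{\mathsf T}&Y&A^{\mathsf T}X^{-1}A\\A^{\mathsf T}&A^{\mathsf T}X^{-1}A&Y\end{pmatrix}.$$
Doubling commutes with rescaling, and
$$(D_L\Sigma)^L=\Sigma^L\oplus\Sigma^L. \tag{2}$$
So if $D_L\Sigma$ is principally regular, then $[\![D_L\Sigma]\!]$ is a witness for $[\![\Sigma]\!]$ at $L$.

### 3.1. Hyperbolic CI structures

Call a matrix *hyperbolic* if it has positive entries, is invertible and has exactly one positive eigenvalue. Rescaled to unit diagonal, these are the matrices $(\cosh d_{ij})$, where the $d_{ij}$ are the edge lengths of a simplex in hyperbolic space. The next lemma is elementary Lorentzian linear algebra; see [PV26] for the completion theory of such matrices.

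**Lemma 3.2.** *Let $\Sigma$ have positive diagonal and let $o\in N$.*

1. *$\Sigma$ is hyperbolic if and only if row $o$ is positive and $\Sigma^o$ is negative definite.*
2. *If $\Sigma$ is hyperbolic and $K\neq\emptyset$, then $\Sigma_K$ and $D_K\Sigma$ are hyperbolic and $\Sigma^K$ is negative definite.*

*Proof.* Inertia is additive over Schur complements. For the first claim it therefore remains to show that the stated conditions make all entries positive. Rescale by positive factors so that row $o$ consists of ones. Then $\Sigma_{ij}=1+C_{ij}$ for $i,j\ne o$, where $C=\Sigma^o$. Since $C$ is negative definite and $C_{ii}>-1$, we get $|C_{ij}|<1$.

For the second claim choose $o\in K$. Then $(\Sigma_K)^o$ is a principal submatrix of $\Sigma^o$, and $\Sigma^K$ is a Schur complement in $\Sigma^o$. Both are negative definite, and so $\Sigma_K$ is hyperbolic. By (2), $D_K\Sigma$ is invertible with exactly one positive eigenvalue. Its diagonal and its row $o$ are positive, so it is hyperbolic by the first claim. $\square$

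It follows that direct sums of hyperbolic matrices are principally regular and closed under doubling. A block which meets $L$ is doubled over its intersection with $L$, and any other block is repeated.

**Proposition 3.3.** *If $\Sigma$ is a direct sum of hyperbolic matrices, then $[\![\Sigma]\!]\in\mathfrak{sg}_*\wedge\mathfrak o$.*

*Proof.* Call $(i,j|K)$ *unanchored* if $i$ and $j$ lie in one block and $K$ misses that block. In this case $\Sigma_{ij|K}=\Sigma_{ij}>0$, so the statement is false.

Let $\beta(K)$ count the blocks meeting $K$, and put $h(K)=\log|\det\Sigma_K|+\lambda\beta(K)+\mu|K|$. Then
$$\Delta(i,j|K)\cdot h=-\log\left|1-\frac{\Sigma_{ij|K}^2}{\Sigma_{ii|K}\Sigma_{jj|K}}\right|+\begin{cases}\lambda&\text{if $(i,j|K)$ is unanchored,}\\0&\text{otherwise.}\end{cases}$$
For large $\lambda$ this is positive at every unanchored statement. At all other statements the fraction lies in $[0,1)$ by Lemma 3.2. There the value is non-negative and vanishes exactly when $\Sigma_{ij|K}=0$. For large $\mu$ the function $h$ is also monotone. Thus it is a polymatroid inducing $[\![\Sigma]\!]$.

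To orient $[\![\Sigma]\!]$, give each unanchored statement the sign $+$ and every other statement the sign of $-\Sigma_{ij|K}$. It suffices to show that the signs of each minor on a triple $ijk$ given $L$ are those of some positive definite matrix.

- If the triple meets several blocks, a block diagonal matrix will do.
- If it lies in one block and $L$ meets that block, take $-(\Sigma^L)_{ijk}$.
- If it lies in one block and $L$ misses that block, the three statements conditioned on $L$ have sign $+$.

In the last case rescale $\Sigma_{ijk}$ to unit diagonal. Its off-diagonal entries $\sigma_{ij},\sigma_{ik},\sigma_{jk}$ exceed $1$, and $(i,j|kL)$ has the sign of $\sigma_{ik}\sigma_{jk}-\sigma_{ij}$. Assume that $\sigma_{ij}$ is the largest entry. Then $(i,k|jL)$ and $(j,k|iL)$ have sign $+$, and only the sign of $(i,j|kL)$ is undetermined. All three possibilities occur for positive definite correlation matrices: take $\rho_{ik}=\rho_{jk}=\frac12$ and $\rho_{ij}\in\{\frac18,\frac14,\frac12\}$. $\square$

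**Remark 3.4.** Euclidean simplices parametrize Hüsler–Reiss distributions. Their extremal CI statements are described by modularity of set functions in [DER26], which is a flat counterpart of the first half of this proof.

### 3.2. A CI structure which forces negative curvature

Let $T$ be a set of $m\ge1$ elements. Put $E=\{a,b,d\}\cup T$ and $N=\{o,u,v,w\}\cup E$, so that $|N|=m+7$.

Suppose $\Sigma$ is principally regular and its row $o$ consists of ones. Write $C=\Sigma^o$ and $c_x=C_{xx}$, so that $\Sigma_{xy}=1+C_{xy}$ for $x,y\neq o$. In each row of the following table, the statements are equivalent to the equations, provided the earlier rows hold.

| Statements | Equations |
|---|---|
| $(e,f\mid o)$ for distinct $e,f\in E$ | $C_{ef}=0$ |
| $(o,u\mid e)$ for $e\in E$ | $C_{ue}=c_e$ |
| $(o,v\mid e)$ for $e\in E\setminus b$ | $C_{ve}=c_e$ |
| $(o,w\mid e)$ for $e\in\{b,d\}$ | $C_{we}=c_e$ |
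| $(a,v\mid b)$ | $C_{vb}=c_a+c_b+c_ac_b$ |
| $(u,w\mid b)$ and $(u,w\mid d)$ | $C_{uw}=c_b=c_d$ |
| $(u,v\mid oad)$ | $C_{uv}=c_a+c_d$ |
| $(u,v\mid obT)$ | $C_{uv}=C_{vb}+\sum_{t\in T}c_t$ |

The first six rows follow because $(i,j|k)$ means $\Sigma_{ij}\Sigma_{kk}=\Sigma_{ik}\Sigma_{kj}$. For the last two, $C_E$ is diagonal, so for $K\subseteq E$ the statement $(u,v|oK)$ means $C_{uv}=\sum_{e\in K}C_{ue}C_{ve}/c_e$. Given the other rows, the last one is equivalent to
$$c_ac_b+\sum_{t\in T}c_t=0. \tag{3}$$

**Lemma 3.5.** *A Gaussian CI structure containing all statements of the table contains $(o,x|\emptyset)$ for some $x$.*

*Proof.* Otherwise a positive definite realization can be rescaled so that row $o$ consists of ones. Then $C$ is positive definite, which contradicts (3). $\square$

Let $H\subseteq\mathbb R^{m+5}$ be the hypersurface (3) in the coordinates $c_a,c_b,c_u,c_v,c_w$ and $c_t$, $t\in T$. For $c\in H$ define $\Sigma(c)$ by the equations of the table, setting all unspecified entries of $C$ to zero. The entries of $\Sigma(c)$ are integer polynomials in $c$.

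Solving (3) for one fixed $c_t$ identifies $H$ with $\mathbb R^{m+4}$. Call $c$ *generic* if the remaining $m+4$ coordinates are algebraically independent over $\mathbb Q$. Generic points are dense in $H$. For $t\in T$, let $I_t$ be the diagonal matrix with entry $-1$ at $t$ and $+1$ elsewhere.

**Lemma 3.6.**

1. *There is a generic $c$ such that $\Sigma(c)$ is hyperbolic.*
2. *For every $t\in T$, every neighbourhood of $I_t$ contains a rescaling of $\Sigma(c)$ for some generic $c$.*

*Proof.* Both conclusions are open conditions on $c\in H$, so we may ignore genericity.

For the first, take $c_a=c_b=-\delta$, all $c_t=-\delta^2/m$, and $c_u=c_v=c_w=-\frac12$, with $\delta>0$ small. The block $C_E$ is negative definite. All off-diagonal entries of $C$ are $O(\delta)$, and the ratios $C_{xe}/c_e$ for $x\in\{u,v,w\}$ and $e\in E$ are bounded. Hence $C^E=-\frac12 I+O(\delta)$, and $C$ is negative definite. The diagonal of $\Sigma(c)$ is positive, so Lemma 3.2 applies.

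For the second, take
$$c_a=c_b=c_s=R\quad(s\in T\setminus t),\qquad c_t=-R^2-(m-1)R,\qquad c_u=c_v=c_w=R^4 .$$
Off-diagonal entries of $\Sigma(c)$ within $oE$ equal $1$. Those in the rows $u,v,w$ are $O(R^2)$, and they equal $1$ in column $o$. Thus $\Sigma_{xy}^2/|\Sigma_{xx}\Sigma_{yy}|\to0$ as $R\to\infty$ for all $x\ne y$. The rescaling by the factors $|\Sigma_{xx}|^{-1/2}$ therefore tends to $I_t$. $\square$

*Proof of Theorem 3.1.* Put $m=n-7>k$ and fix a generic $c$ with $\Sigma(c)$ hyperbolic. The structure $[\![\Sigma(c)]\!]$ contains the statements of the table and no statement $(o,x|\emptyset)$. By Lemma 3.5 it is not Gaussian.

Let $\mathfrak q$ consist of the structures isomorphic to $[\![F(\Sigma(c))]\!]$, where $F$ ranges over all finite sequences of doublings, including the empty one. Each matrix $F(\Sigma(c))$ is a direct sum of hyperbolic matrices. Hence $\mathfrak q$ is selfadhesive, and $\mathfrak q\le\mathfrak{sg}_*\wedge\mathfrak o$ by Proposition 3.3. By Lemma 2.1 it remains to prove $\mathfrak q\le\mathfrak g_k$.

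Fix $F$. If $c'$ is another generic point, there is a field isomorphism $\mathbb Q(c)\to\mathbb Q(c')$ taking $\Sigma(c)$ to $\Sigma(c')$. It commutes with doublings and determinants. So $F(\Sigma(c'))$ is defined and principally regular, and
$$[\![F(\Sigma(c'))]\!]=[\![F(\Sigma(c))]\!]. \tag{4}$$

Consider the minor of this structure on $S$ given $K$, where $|S|\le k$. Every element of the enlarged ground set descends by repeated copying from a unique element of $N$, which we call its *type*. Since $|T|>k$, some $t\in T$ is not the type of any element of $S$.

The map $F$ is defined and continuous near $I_t$. Its value $F(I_t)$ is diagonal, with $-1$ at the elements of type $t$ and $+1$ elsewhere. Therefore $X\mapsto(F(X)^K)_S$ is continuous near $I_t$ and sends $I_t$ to the identity matrix.

By Lemma 3.6 there are a generic $c'$ and a rescaling $X$ of $\Sigma(c')$ for which $(F(X)^K)_S$ is positive definite. By (4), this matrix realizes the given minor. $\square$

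**Remark 3.7.** Every member of $\mathfrak q$ is realized by a real principally regular matrix. Theorem 3.1 therefore remains true if this algebraic condition is also imposed at every stage. Encoding polynomial equations by Gaussian CI statements is a known technique [Boe21]. The point here is that different real regions of one variety certify different tests.

**Question 3.8.** For $m=1$, Lemma 3.5 is a valid Gaussian inference rule on eight variables which no number of selfadhesions of $\mathfrak{sg}_*\wedge\mathfrak o$ will produce. Is there such a rule on five variables? Does Theorem 3.1 persist if selfadhesion may alternate with duality?

## 4. Iterated selfadhesion of semigraphoids

A property is *decidable* if membership of finite CI structures in it is decidable.

**Theorem 4.1.** *No selfadhesive property $\mathfrak q$ with $\mathfrak{lin}\le\mathfrak q\le\mathfrak{sg}$ is decidable.*

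**Corollary 4.2.** *Let $\mathfrak p$ be decidable with $\mathfrak{lin}\le\mathfrak p\le\mathfrak{sg}$, for example $\mathfrak{sg}$ or $\mathfrak{sg}_*$. Then $\mathfrak p^{\omega\cdot\mathsf{sa}}$ is undecidable, and $\mathfrak p^{(r+1)\cdot\mathsf{sa}}\neq\mathfrak p^{r\cdot\mathsf{sa}}$ for every $r$. The least $r$ with $\mathfrak p^{r\cdot\mathsf{sa}}(n)=\mathfrak p^{\omega\cdot\mathsf{sa}}(n)$ is not bounded by any computable function of $n$.*

*Proof.* By Lemma 2.1 the theorem applies to $\mathfrak p^{\omega\cdot\mathsf{sa}}$. The set $\mathfrak p^{r\cdot\mathsf{sa}}(n)$ is computable from $r$ and $n$. Two equal consecutive iterates, or a computable bound, would make the limit decidable. $\square$

### 4.1. Closure and common information

A *system* in a semigraphoid is a family $V$ of disjoint non-empty subsets of its ground set, each regarded as a single variable. CI statements about subfamilies refer to their unions, so (1) holds. For $K\subseteq V$ put
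$$\operatorname{cl}(K)=K\cup\{x\in V\setminus K:(x,V\setminus xK|K)\text{ holds}\}.$$
For arbitrary $A,B,K\subseteq V$, write $A\perp B\mid K$ if $A\cap B\subseteq\operatorname{cl}(K)$ and $(A\setminus\operatorname{cl}(K),B\setminus\operatorname{cl}(K)|K)$ holds. We omit $K$ when it is empty.

**Lemma 4.3.** *The map $\operatorname{cl}$ is a closure operator. The relation $A\perp B\mid K$ agrees with $(A,B|K)$ on disjoint sets, depends only on $\operatorname{cl}(AK)$, $\operatorname{cl}(BK)$ and $\operatorname{cl}(K)$, and obeys the chain rule for arbitrary sets. Moreover,*
$$A\perp B\mid K\ \Longrightarrow\ \operatorname{cl}(AK)\cap\operatorname{cl}(BK)=\operatorname{cl}(K). \tag{5}$$

*Proof.* By (1), $\operatorname{cl}$ is monotone. For disjoint $A,B,K$ and $x\notin ABK$, rule (1) also gives:

- (i) if $x\in\operatorname{cl}(AK)$, then $(A,B|K)\Leftrightarrow(Ax,B|K)$;
- (ii) if $x\in\operatorname{cl}(K)$, then $(A,B|K)\Leftrightarrow(A,B|Kx)$.

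Let $x\in\operatorname{cl}(K)\setminus K$, $y\in\operatorname{cl}(Kx)\setminus Kx$ and $R=V\setminus Kxy$. From $(y,R|Kx)$ we get $(y,R|K)$ by (ii), and then $(y,Rx|K)$ by (i). Thus $\operatorname{cl}(Kx)=\operatorname{cl}(K)$, which gives idempotence. Agreement on disjoint sets follows from (i).

To study $A\perp B\mid K$, we may assume by (ii) that $K$ is closed and disjoint from $A$ and $B$. Suppose the relation holds and $x\in\operatorname{cl}(AK)\setminus AK$. If $x\in B$, then $(x,A|K)$ and $(x,V\setminus xAK|AK)$ give $x\in\operatorname{cl}(K)=K$, a contradiction. So (i) yields $Ax\perp B\mid K$. The relation also passes to subsets of $A$ and $B$. This proves the dependence on closures, and (5) follows.

For the chain rule we may now assume that $K$ is closed, that $A$ and $B$ miss $K$, and that $C$ misses $\operatorname{cl}(BK)$. Each side of the rule then forces $A\cap BC=\emptyset$, and the rule reduces to (1). $\square$

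**Lemma 4.4.** *Let $\mathfrak q\le\mathfrak{sg}$ and let $V$ be a system in a member of $\mathfrak q^{\mathsf{sa}}$. Let $A,B,P\subseteq V$ be disjoint and non-empty, with $P\perp A\mid B$ and $P\perp B\mid A$. Then $V$ extends to a system $Vz$ in a member of $\mathfrak q$ such that:*

1. *the relations $x\in\operatorname{cl}(K)$ and $\perp$ are unchanged on $V$;*
2. *$z\in\operatorname{cl}(A)\cap\operatorname{cl}(B)$;*
3. *$z$ satisfies the same CI statements with subsets of $AB$ as $P$ does.*

*Proof.* Take a witness at the union of $AB$ and let $z$ be the union of the copy of $P$. The third claim is immediate. From $(z,V\setminus AB|AB)$ and $(z,B|A)$ we get $(z,V\setminus A|A)$, and likewise $(z,V\setminus B|B)$. This is the second claim.

Each $x\in V$ is missed by $A$ or by $B$, so $(x,z|V\setminus x)$ holds. By (1), $(x,V\setminus xK|K)$ is then equivalent to $(x,Vz\setminus xK|K)$ for $K\subseteq V\setminus x$. This proves the first claim. $\square$

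### 4.2. Constructing a semigroup

Let $\mathfrak q\le\mathfrak{sg}$ be selfadhesive. Consider a system in a member of $\mathfrak q$ with variables $b_1,\dots,b_4$ such that $b_j\perp B_j$ for each $j$, where $B_j=\{b_l:l\ne j\}$. Assume that every other variable $x$ carries one ordered pair $ij$ of distinct indices and satisfies
$$x\perp b_i,\qquad\operatorname{cl}(b_ix)=\operatorname{cl}(b_ib_j).$$
We call $x$ an *$ij$-arrow* and the system a *frame*. The model to keep in mind is $x=b_j-b_ig$ for a linear map $g$.

A *path* from $i$ to $k$ is a set of arrows with index pairs $i_0i_1,\dots,i_{r-1}i_r$, where $i=i_0,\dots,i_r=k$ are distinct.

**Lemma 4.5.** *A path $U$ from $i$ to $k$ satisfies $b_i\perp U$ and $b_k\in\operatorname{cl}(b_iU)$. If $W\subseteq\operatorname{cl}(U)$ is another path from $i$ to $k$, then every $ik$-arrow in $\operatorname{cl}(U)$ lies in $\operatorname{cl}(W)$.*

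*Proof.* Let $x$ be the last arrow of $U$, say a $jk$-arrow, and let $U'=U\setminus x$. From $b_k\perp B_k\mid b_j$ we get $x\perp B_k\mid b_j$, and hence $x\perp B_k$. As $b_iU'\subseteq\operatorname{cl}(B_k)$, this gives $b_i\perp x\mid U'$. So $b_i\perp U$ by induction. The relation $b_k\in\operatorname{cl}(b_iU)$ is clear.

If $z\in\operatorname{cl}(U)$ is an $ik$-arrow, then $b_i\perp z\mid W$ and $z\in\operatorname{cl}(b_iW)$. Now (5) gives $z\in\operatorname{cl}(W)$. $\square$

A *family* $g$ is a choice of an $ij$-arrow $g_{ij}$ for each of the twelve pairs. Write $f=g\cdot h$ if $f_{ik}\in\operatorname{cl}(g_{ij}h_{jk})$ for all distinct $i,j,k$. Fix a family $e$, and call $g$ *coherent* if $g=g\cdot e$ and $g=e\cdot g$.

**Lemma 4.6.** *If $g$ and $h$ are coherent, then the frame extends, within $\mathfrak q$ and without changing $\operatorname{cl}$ or $\perp$ on its variables, to a frame with a coherent family $f=g\cdot h$.*

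*Proof.* Let $\{i,j,k,l\}=\{1,2,3,4\}$, and put
$$A=\{b_i,b_k\},\qquad B=\{g_{ij},h_{jk}\},\qquad P=\{g_{il},h_{lk}\}.$$
Since $B\subseteq\operatorname{cl}(Ab_j)$ and $P\subseteq\operatorname{cl}(Ab_l)$, we have $B\perp P\mid A$. By coherence, $BP$ lies in the closure of the path $\{g_{ij},e_{jl},h_{lk}\}$, so $b_i\perp BP$. As $A$ lies in both $\operatorname{cl}(b_iB)$ and $\operatorname{cl}(b_iP)$, it follows that $A\perp P\mid B$ and $A\perp B\mid P$.

Lemma 4.4 supplies $z\in\operatorname{cl}(A)\cap\operatorname{cl}(B)$ with $A\perp B\mid z$. By (5), $z\in\operatorname{cl}(P)$. We have $z\perp b_i$ because $z\in\operatorname{cl}(B)$. Furthermore, $b_k\perp B\mid b_iz$ and $b_k\in\operatorname{cl}(b_iB)$ give $b_k\in\operatorname{cl}(b_iz)$ by (5). So $z$ is an $ik$-arrow, which we name $f_{ik}$. Doing this for all twelve pairs produces $f=g\cdot h$.

To see that $f=f\cdot e$, note that the closure of the path $\{g_{il},h_{lj},e_{jk}\}$ contains $f_{ij}$ and $h_{lk}$, and hence $f_{ik}$. By Lemma 4.5, $f_{ik}\in\operatorname{cl}(f_{ij}e_{jk})$. The path $\{e_{ij},g_{jl},h_{lk}\}$ shows $f=e\cdot f$ in the same way. $\square$

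Repeating Lemma 4.6 gives an increasing sequence of frames in whose union any two coherent families have a coherent product. Identify $g$ and $h$ if $\operatorname{cl}(g_{ij})=\operatorname{cl}(h_{ij})$ for all pairs $ij$.

By Lemma 4.5, any two $ik$-arrows in the closure of one path from $i$ to $k$ have the same closure. Hence the product is well defined on classes. It is associative because the $il$-arrows of $(f\cdot g)\cdot h$ and $f\cdot(g\cdot h)$ both lie in the closure of $\{f_{ij},g_{jk},h_{kl}\}$. Thus the classes of coherent families form a semigroup.

*Proof of Theorem 4.1.* Consider implications whose premise is a finite list of equations $gh=f$ among a finite set of letters, and whose conclusion is an equation $s=s'$ between letters. Every instance of the word problem takes this form once its subwords are named. We use the following consequence of the theorem of Gurevich and Lewis [GL84]: *no algorithm separates the implications valid in all semigroups from those failing in some finite semigroup.*

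Given an implication, form the ground set consisting of $b_1,\dots,b_4$ and twelve elements $g_{ij}$ for each letter $g$ and for one extra letter $e$. If $\mathfrak q$ were decidable, a finite search would tell whether some member of $\mathfrak q$ on this set satisfies the following conditions:

- its singletons form a frame in which every letter is coherent;
- $f=g\cdot h$ for each premise $gh=f$;
- $s'_{12}\notin\operatorname{cl}(s_{12})$.

If the implication holds in all semigroups, there is no such member, by the construction above.

Suppose it fails in a finite semigroup. Adjoin an identity, assign it to $e$, and let $W$ be the right regular representation of this monoid over $\mathbb F_2$. It is faithful. Take $b_1,\dots,b_4$ independent and uniform in $W$, and put $g_{ij}=b_j-b_ig$.

Each variable is a function of the others, so $\operatorname{cl}(K)$ consists of the variables which are functions of $K$. The variables form a frame, and the identity $g_{ij}h+h_{jk}=b_k-b_igh$ gives coherence and the premises. If $s'_{12}$ were a function of $s_{12}$, then so would be $b_1s-b_1s'$. But this variable is non-constant and independent of $s_{12}$. Hence a member of $\mathfrak{lin}\le\mathfrak q$ satisfies all three conditions, and the search would separate the two sets of implications. $\square$

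**Remark 4.7.** Encoding word problems in frames goes back, for database dependencies, to Herrmann [Her95]. Li [Li23] and Kühne and Yashfe [KY22] proved undecidability for discrete random variables. Lemma 4.6 is modelled on Yashfe's Desargues argument for almost entropic polymatroids [Yas25], which uses the rank function and the Ahlswede–Körner lemma. Here only the semigraphoid axioms and structural copies are used, and this is what makes the result apply to the outer approximations $\mathfrak p^{\omega\cdot\mathsf{sa}}$.

Gaussoids do not contain $\mathfrak{lin}$, so it remains open whether their iterated selfadhesions stabilize.

## 5. Forbidden minors

Semigraphoids are finitely axiomatized. One selfadhesion destroys this.

**Theorem 5.1.** *No property $\mathfrak q$ with $\mathfrak{pr}\le\mathfrak q\le\mathfrak{sg}^{\mathsf{sa}}$ is finitely axiomatized. This applies to $\mathfrak{sg}^{r\cdot\mathsf{sa}}$ for all $1\le r\le\omega$.*

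*Proof.* For $n\ge1$, let $\mathcal L_n$ on $\{p,a_0,b_0,\dots,a_n,b_n\}$ consist of
$$(p,a_0|b_0),\quad(p,b_0|a_0),\quad(a_n,b_n|\emptyset),\qquad(a_t,b_t|a_{t+1}),\quad(a_t,b_t|b_{t+1})\quad(0\le t<n).$$
We show that $\mathcal L_n\notin\mathfrak{sg}^{\mathsf{sa}}$, while $\mathcal L_n\setminus x$ and $\mathcal L_n/x$ lie in $\mathfrak{pr}$ for every $x$. Any list of forbidden minors defining $\mathfrak q$ must then contain every $\mathcal L_n$.

Suppose $\mathcal L_n\in\mathfrak{sg}^{\mathsf{sa}}$. Lemma 4.4 gives a copy $z$ of $p$ in $\operatorname{cl}(a_0)\cap\operatorname{cl}(b_0)$. By (5) and induction, $z\in\operatorname{cl}(a_t)\cap\operatorname{cl}(b_t)$ for all $t$, and finally $z\in\operatorname{cl}(\emptyset)$. Then $(z,a_0|\emptyset)$ holds, hence so does $(p,a_0|\emptyset)$. This is a contradiction.

The property $\mathfrak{pr}$ is closed under intersection, by taking independent products. The minor $\mathcal L_n/x$ is empty or consists of one statement $(i,j|\emptyset)$. It is realized by the product of all parities, omitting the one on $ij$ in the second case.

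For $\mathcal L_n\setminus x$, let $s=(i,j|K)\notin\mathcal L_n$ be a statement not involving $x$. We need a distribution which satisfies $\mathcal L_n\setminus x$ and violates $s$. Call the pairs $pa_0$, $pb_0$ and $a_tb_t$ *special*.

1. If $ij$ is not special, take the parity on $ij$.
2. If $ij$ is special, $K\ne\emptyset$ and $s\ne(a_0,b_0|p)$, take the parity on $ijK$. This set is not contained in the support of any member of $\mathcal L_n$.
3. If $s=(a_t,b_t|\emptyset)$ with $t<n$, or $s=(a_0,b_0|p)$, let $a_n,b_n$ be independent fair bits and let $p$ be constant. Put $a_r=a_n(1-b_n)$ and $b_r=b_n(1-a_n)$ for all $r<n$. Then $a_r$ and $b_r$ are dependent, but fixing $a_{r+1}$ or $b_{r+1}$ makes one of them constant.
4. If $s$ is $(p,a_0|\emptyset)$ or $(p,b_0|\emptyset)$, then $x\in\{a_t,b_t\}$ for some $t$. Let the variables in $\{p,a_0,b_0,\dots,a_t,b_t\}\setminus x$ all equal one fair bit, and let the others be constant.

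These cases cover every $s$. $\square$

**Remark 5.2.** Propagating a common information along such a chain is the mechanism behind the families of linear rank inequalities in [DFZ09].

**Remark 5.3.** The absence of a finite axiomatization is not preserved either. Let $\mathfrak p$ consist of the full structures $\mathcal A_N$ and all structures with at most one statement. Each structure $\{(1,2|\emptyset),(1,2|3\cdots n)\}$ with $n\ge3$ is a minor-minimal non-member. For $|N|\ge2$, a witness at $\emptyset$ has more than one statement and must be full. So $\mathfrak p^{\mathsf{sa}}$ consists of the full structures and has a single forbidden minor.

## 6. Structural and polymatroidal selfadhesivity

**Theorem 6.1.** *Some member of $\mathfrak{sg}_*^{\mathsf{sa}}$ is not induced by any selfadhesive polymatroid.*

We build a CI structure in which two instances of the Zhang–Yeung inequality contradict each other, although no single gluing detects the contradiction.

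Let $Q=\{1,2,3,4\}$. The Zhang–Yeung functional is an integer combination of the $\Delta(i,j|K)$. It is non-negative on selfadhesive polymatroids on $Q$, but not on all polymatroids [ZY98, Mat07]. Let $Z$ be $\Delta(1,2|\emptyset)$ plus a positive integer multiple of it, large enough that $Z$ is negative on some polymatroid. Write
$$Z\cdot h=\sum_{\alpha\in Y}h(I_\alpha)-\sum_{\alpha\in X}h(I_\alpha)$$
with disjoint finite index sets $X,Y$ and non-empty sets $I_\alpha\subseteq Q$. By adding $h(Q)$ to both sums we may assume that $Q$ occurs in each.

Put $S=\{x,x',y,y'\}$ and $G=Q\cup X\cup Y\cup S$. For $A\subseteq G$ let $C_A=A\cap XY$. Let $P_A$ be the union of $X$, if $A$ meets $xx'$, and of $Y$, if $A$ meets $yy'$. For a polymatroid $h$ on $Q$ define
$$\hat h(A)=h\Big((A\cap Q)\cup\bigcup_{\alpha\in C_A\cap P_A}I_\alpha\Big)+\sum_{\alpha\in C_A\cup P_A}h(I_\alpha).$$

If $h$ is linear, then so is $\hat h$. The element $\alpha$ is the variable $I_\alpha$ plus an independent uniform pad. Both $x$ and $x'$ list the pads for $X$, and both $y$ and $y'$ list the pads for $Y$.

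For every polymatroid $h$, the function $\hat h$ is a polymatroid. Indeed, adjoining one pad $q$ and one element $\alpha$ to a polymatroid $g$ amounts to setting
$$g(Aq)=g(A\alpha)=g(A)+g(I_\alpha),\qquad g(Aq\alpha)=g(AI_\alpha)+g(I_\alpha).$$
This is again monotone and submodular. The pads are then merged into $x$ and $y$, which are duplicated.

Each value $\Delta(i,j|K)\cdot\hat h$ is thus a linear functional of $h$ which is non-negative on the polymatroid cone. Hence all $h$ in the interior of that cone give the same CI structure $\mathcal K$ on $G$.

**Lemma 6.2.** *Every selfadhesive polymatroid $g$ inducing $\mathcal K$ satisfies $\Delta(y,y'|\emptyset)\cdot g>\Delta(x,x'|\emptyset)\cdot g$.*

*Proof.* The restriction $g|_Q$ is selfadhesive and violates $(1,2|\emptyset)$, so $Z\cdot g|_Q>0$. It suffices to prove, for every polymatroid $g$ inducing $\mathcal K$, that
$$\Delta(y,y'|\emptyset)\cdot g-\Delta(x,x'|\emptyset)\cdot g=Z\cdot g|_Q.$$
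Both sides vanish on modular functions. So we may assume that $g$ is *tight*, meaning that $g(G\setminus e)=g(G)$ for all $e$. For a tight polymatroid and $e\notin K$, the equality $g(eK)=g(K)$ is equivalent to $(e,G\setminus eK|K)$. Since $\hat h$ is tight, $g$ shares its functional dependences as well as its independences.

For $\alpha\in X$ these give
$$g(\alpha)=g(x\alpha)-g(x)=g(xI_\alpha)-g(x)=g(I_\alpha).$$
They also give
$$\Delta(x,x'|\emptyset)\cdot g=g(x)=g(xQ)-g(Q)=g(XQ)-g(Q)=\sum_{\alpha\in X}g(\alpha).$$
The same holds for $y$ and $Y$. $\square$

*Proof of Theorem 6.1.* Take a second copy $G^*$ of $G$ with $G\cap G^*=S$. Let $\tau$ be an involution of $N=G\cup G^*$ which exchanges $G$ with $G^*$, $x$ with $y$, and $x'$ with $y'$. The restriction of $\mathcal K$ to $S$ is $\tau$-invariant. Therefore $\mathcal L=\mathcal K\cup\tau\mathcal K$ restricts to $\mathcal K$ on $G$ and to $\tau\mathcal K$ on $G^*$. For a selfadhesive polymatroid inducing $\mathcal L$, Lemma 6.2 would give two opposite strict inequalities. So there is none.

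It remains to find, for each $L\subseteq N$, a polymatroid which induces $\mathcal L$ and is selfadhesive at $L$. It is enough that it induces the correct structures on $G$ and $G^*$. We can then add the parities on all sets contained in neither $G$ nor $G^*$, which removes exactly the statements with such a support.

*Matching the two halves.* Choose a linear polymatroid $h_1$ in the interior of the cone on $Q$, for instance the sum of all parities and of $A\mapsto|A|$. Then $Z\cdot h_1>0$. Choose an interior $h_2$ with $Z\cdot h_2=-Z\cdot h_1$.

Adding a positive multiple of $A\mapsto|A|$ to $h$ raises $\hat h(x)$ and $\hat h(y)$ by the same positive amount. By doing this to $h_1$ or $h_2$, we arrange that $\hat h_1(x)=\hat h_2(y)$ and $\hat h_1(y)=\hat h_2(x)$. Then $u=\hat h_1$ on $G$ and $v=\tau\hat h_2$ on $G^*$ agree on $S$. Moreover, $u$ is selfadhesive, being a non-negative combination of linear polymatroids.

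The common restriction to $S$ consists of two independent parallel pairs. So the standard amalgam over a modular restriction applies (cf. [Mat07]). For polymatroids $g_1,g_2$ with this restriction, on ground sets $N_1,N_2$ meeting in $S$, it is
$$(g_1*g_2)(A)=\min_J\big[g_1((A\cap N_1)J)+g_2((A\cap N_2)J)-g_1(J)\big],$$
where $J\in\{\emptyset,xx',yy',S\}$ and $J\supseteq A\cap S$. It is a polymatroid because $g_1$ is modular on these four sets. It extends $g_1$ and $g_2$ and has total rank $g_1(N_1)+g_2(N_2)-g_1(S)$. It also commutes with restriction to sets containing $S$. Put $f=u*v$.

*Case $L\subseteq G$.* Let $\bar u$ on $G\cup\pi G$ witness selfadhesivity of $u$ at $L$. Amalgamate it with $v$ along $S$, and amalgamate the result with $\pi v$ along $\pi S$. The outcome extends $f$ and $\pi f$. Its total rank is
$$2u(G)-u(L)+2\big(v(G^*)-v(S)\big)=2f(N)-f(L).$$
So $f$ is selfadhesive at $L$. For $L\subseteq G^*$, use $\tau f$ instead.

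*Case $L\not\subseteq G$ and $L\not\subseteq G^*$.* With $\lambda=f(N)$, define
$$f_L(A)=\begin{cases}f(A)+\lambda|A\cap L|&\text{if }L\not\subseteq A,\\ \lambda|L|&\text{if }L\subseteq A.\end{cases}$$
This function is normalized and monotone. The value $\Delta(i,j|K)\cdot f_L$ equals

- $\Delta(i,j|K)\cdot f$, if $L\not\subseteq ijK$;
- $0$, if $L\subseteq K$;
- $f(jK)-f(K)$, if $L\setminus K=i$, and symmetrically for $j$;
- $f(iK)+f(jK)-f(K)$, if $L\setminus K=ij$.

Hence $f_L$ is a polymatroid. On $G$ and on $G^*$ it differs from $f$ by a modular function, so it induces the correct structures there. Finally, $f_L(L)=f_L(N)$. Making each copied element parallel to its original therefore witnesses selfadhesivity at $L$. $\square$

## References

[BBS24] T. Boege, J. H. Bolt, M. Studený. *Self-adhesivity in lattices of abstract conditional independence models.* arXiv:2402.14053.

[BDKS19] T. Boege, A. D'Alì, T. Kahle, B. Sturmfels. *The geometry of gaussoids.* Found. Comput. Math. 19 (2019), 775–812.

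[Boe21] T. Boege. *Incidence geometry in the projective plane via almost-principal minors of symmetric matrices.* arXiv:2103.02589.

[Boe22] T. Boege. *Selfadhesivity in Gaussian conditional independence structures.* arXiv:2205.07667.

[DER26] K. Devriendt, I. Echave-Sustaeta Rodríguez, F. Röttger. *Extremal conditional independence for Hüsler–Reiss distributions via modular functions.* arXiv:2601.21931.

[DFZ09] R. Dougherty, C. Freiling, K. Zeger. *Linear rank inequalities on five or more variables.* arXiv:0910.0284.

[GL84] Y. Gurevich, H. R. Lewis. *The word problem for cancellation semigroups with zero.* J. Symbolic Logic 49 (1984), 184–191.

[Her95] C. Herrmann. *On the undecidability of implications between embedded multivalued database dependencies.* Inform. and Comput. 122 (1995), 221–235; corrigendum, 204 (2006).

[KY22] L. Kühne, G. Yashfe. *On entropic and almost multilinear representability of matroids.* arXiv:2206.03465.

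[Li23] C. T. Li. *Undecidability of network coding, conditional information inequalities, and conditional independence implication.* IEEE Trans. Inform. Theory 69 (2023); arXiv:2205.11461.

[Mat07] F. Matúš. *Adhesivity of polymatroids.* Discrete Math. 307 (2007), 2464–2477.

[PV26] M. Putinar, P. K. Vishwakarma. *Hyperbolic distance matrix completion.* arXiv:2609.10403.

[Šim06] P. Šimeček. *Classes of Gaussian, discrete and binary representable independence models have no finite characterization.* Proc. Prague Stochastics, 2006.

[Stu05] M. Studený. *Probabilistic Conditional Independence Structures.* Springer, 2005.

[Sul09] S. Sullivant. *Gaussian conditional independence relations have no finite complete characterization.* J. Pure Appl. Algebra 213 (2009), 1502–1506.

[Yas25] G. Yashfe. *On the recognition problem for limits of entropy functions.* arXiv:2509.06302.

[ZY98] Z. Zhang, R. W. Yeung. *On characterization of entropy function via information inequalities.* IEEE Trans. Inform. Theory 44 (1998), 1440–1452.
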